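# Revenue Equivalence away from Equilibrium: The Exact MESOB Frontier of Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that recommends bids can improve its objective by tolerating some exploitability. Guo et al. (2023) formalized this trade-off as MESOB and explored it numerically in a second-price ad auction. We ask which payment rule gives the best trade-off, and what that trade-off is. We consider mean-field auctions with continuous bids, any finite horizon, and any state dynamics driven by wins and losses. For these we determine the least exploitability compatible with each combination of clicks, sales and revenue. It equals the lost sales plus a Legendre transform of the efficient surplus, viewed as a function of supply. Second-price, first-price and all-pay auctions have exactly the same frontier, and no continuous payment rule based on a bidder's score and the best rival score improves on it. MESOB thus becomes a convex program for every concave welfare function. With exogenous states, the optimal prices come from rescaling quantiles by a constant, and every policy satisfies the sharp inequality $(\sqrt{\mathrm{Rev}}-\sqrt{\mathrm{Rev}^\star})^2+\text{lost sales}\le\text{exploitability}$, where $\mathrm{Rev}^\star$ is the equilibrium revenue.

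## 1 Introduction

Participants in a market often act on advice from the party that runs it. In online advertising, the publisher suggests bids to advertisers, who then compete for impressions. The publisher cares about shoppers' clicks, advertisers' sales and its own revenue. A suggestion is credible, however, only if an advertiser has little to gain by ignoring it.

Guo et al. (2023) model this tension by MESOB, a bi-objective problem on a mean-field game. One objective is a welfare function. The other is exploitability, the average gain from the best deviation. They solve a generally nonconvex reformulation by gradient descent and plot a Pareto curve for a second-price auction.

The publisher also chooses the payment rule. At equilibrium, revenue equivalence says that this choice is immaterial. Away from equilibrium one would expect it to matter, because mistakes are priced differently. An overbid in a first-price auction costs money on every win, whereas in a second-price auction it matters only when it changes the winner. *Which payment rule offers the best trade-off between welfare and exploitability, and what is that trade-off?*

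**Contributions.** First, we determine the frontier exactly and show that it is the same for the three classical payment rules (Theorem 1). We allow arbitrary state transitions after wins and losses, while the auction of Guo et al. has no transitions. Second, we construct the optimal recommendations. They combine an allocation for the true market with the competitive prices of a market whose supply is multiplied by a constant (Theorem 2). This makes MESOB convex for concave welfare functions (Corollary 3). Finally, for exogenous states we obtain a closed form and a sharp, two-sided, distribution-free stability bound for revenue equivalence (Theorem 4).

**Related work.** MESOB builds on the occupation-measure formulation of Guo, Hu and Zhang (2022). Liu, Farina and Ozdaglar (2026) study a related exploitability–welfare frontier in general games. Revenue equivalence at equilibrium is due to Myerson (1981) and Riley and Samuelson (1981). Iyer, Johari and Sundararajan (2014) give a version for dynamic mean-field auctions with learning. We use their idea of adding a continuation term to the value of an impression.

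The closest exact results away from equilibrium assume complete information. Baye and Morgan (2004) construct $\epsilon$-equilibria of Bertrand competition. Chemla (2026) and Agrawal (2026) show that these constructions give the worst revenue of approximate correlated equilibria in first-price auctions with equal known values. Their worst-case values for continuous bids coincide with the low-revenue half of our frontier for one state and one round. Agrawal lists i.i.d. private values as an open direction. We solve that case for symmetric independent play, but do not treat correlated play.

Square roots also appear in Nisan's rounding argument (Balcan et al., 2005; Rahme, Jelassi and Weinberg, 2021) and its multi-bidder extensions (Daskalakis and Weinberg, 2012; Rubinstein and Weinberg, 2018). Balseiro, Besbes and Castro (2021) refine the rate for one buyer. Those results bound revenue from above in terms of the *optimal* truthful mechanism. Theorem 4 bounds it on both sides in terms of the equilibrium revenue of the *same* auction, which can be far smaller.

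Our tools are classical. We use the reduced forms of Border (1991) and the duality between planning and competitive prices (as in Lucas and Prescott, 1971). We also view a mechanism as an assignment market between types and reports, as do Hartline, Kleinberg and Malekian (2011).

## 2 Problem formulation and solutions

### 2.1 Problem formulation

**Bidder dynamics.** There are rounds $t=0,\dots,T$, a finite state set $\mathcal S$ of size $S$, and an initial law $\mu_0$. State $s$ has a click-through rate (CTR) $\mathrm{ctr}(s)\in(0,1]$ and a value per click $v(s)\ge0$. An impression is worth $\theta(s)=\mathrm{ctr}(s)v(s)$.

A bid $b\ge0$ has score $\mathrm{ctr}(s)b$, so we treat the score as the action. A policy $\pi$ specifies, for each round and state, a boundedly supported law of the score. In each round the representative bidder meets $n-1\ge1$ rivals, drawn independently from the population that follows $\pi$. The highest score wins, and ties are broken uniformly.

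The next state has law $P^1_t(\cdot|s)$ after a win and $P^0_t(\cdot|s)$ after a loss. These kernels are arbitrary. They can describe learning about an ad, reputation, ad fatigue, or a campaign that ends after a sale. We call the states *exogenous* if $P_t^0=P_t^1$ for all $t$.

**Payments and social metrics.** Let $z$ be the bidder's score and $y$ the best rival score. A *standard rule* charges $\tau^1(z,y)$ to a winner and $\tau^0(z,y)$ to a loser, in expectation over the click. Both functions are continuous and nonnegative. The three *classical rules* are second-price, first-price and all-pay, with $(\tau^1,\tau^0)$ equal to $(y,0)$, $(z,0)$ and $(z,z)$ respectively.

Let $m_t(s)$ be the probability of being in state $s$ in round $t$, and $w_t(s)$ the probability of being there and winning. The three metrics, all per bidder, are

$$\mathrm{Clicks}=\sum_t \mathrm{ctr}\cdot w_t,\qquad \mathrm{Sales}=\sum_t\theta\cdot w_t,\qquad \mathrm{Rev}=\text{expected total payment}.$$

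**Exploitability.** Let $B(\pi)$ be the supremum of a deviating bidder's expected sales minus payments, when the population follows $\pi$. Then

$$\mathrm{Expl}(\pi)=B(\pi)-\mathrm{Sales}(\pi)+\mathrm{Rev}(\pi).\tag{1}$$

A policy recommends a bid to everyone, but a deviator may also abstain from a round, in which case she loses and pays nothing. With exogenous states and a classical rule, bidding zero is at least as good as abstaining, so (1) is the definition used by Guo et al.

MESOB seeks to maximize a welfare function $F(\mathrm{Clicks},\mathrm{Sales},\mathrm{Rev})$ while minimizing $\mathrm{Expl}$.

### 2.2 The exact frontier

**Efficient surplus as a function of supply.** Measure ranks $u\in(0,1)$ from the top. Rank $u$ wins with probability $x(u)=(1-u)^{n-1}$, and the best rival rank has density $\rho(u)=(n-1)(1-u)^{n-2}$. For $\kappa\ge0$ put

$$g_\kappa(a)=\int_0^1\min\{a,\kappa u\}\,\rho(u)\,du .$$

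For $\kappa>0$ this equals $\frac\kappa n\big(1-(1-a/\kappa)_+^n\big)$. It is the most that a mass $a$ of bidders can win when every rank is available in $\kappa$ copies.

A *flow* is a pair $(m,w)$ with $m_0=\mu_0$, $0\le w_t\le m_t$ and $m_{t+1}=w_tP^1_t+(m_t-w_t)P^0_t$. Define

$$K(\kappa)=\{\text{flows}:\ w_t(A)\le g_\kappa(m_t(A))\ \text{ for all } t \text{ and } A\subseteq\mathcal S\},$$

$$K^{=}=\{(m,w)\in K(1):\ w_t(\mathcal S)=1/n\ \text{ for all } t\}.$$

These sets are compact and convex, since $g_\kappa(a)$ is continuous and jointly concave in $(\kappa,a)$. Finally, let

$$W(\kappa)=\max_{K(\kappa)}\mathrm{Sales},\qquad E(r)=\sup_{\kappa\ge0}\{W(\kappa)-W(1)+(1-\kappa)r\}\quad(r\ge0).\tag{2}$$

The function $W$ is concave, nondecreasing and bounded. It is continuous at zero because $0\le W(\kappa)\le\kappa(T+1)\theta_{\max}/n$. The function $E$ is nonnegative, convex and continuous.

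**Theorem 1.**

1. *Under any standard rule, every policy $\pi$ has its flow in $K^=$ and satisfies*
$$\mathrm{Expl}(\pi)\ \ge\ W(1)-\mathrm{Sales}(\pi)+E(\mathrm{Rev}(\pi)).\tag{3}$$
2. *Under each classical rule, for every $(m,w)\in K^=$ and every $r>0$,*
$$\inf\{\mathrm{Expl}(\pi):\ \pi\text{ has flow }(m,w)\text{ and revenue }r\}=W(1)-\mathrm{Sales}(w)+E(r).$$

Allocation and revenue can therefore be chosen independently, and their costs in exploitability add. The infimum need not be attained, because scores may have to be separated by arbitrarily small amounts to avoid ties.

**Optimal recommendations.** A *price curve* is a sequence $q=(q_t)$ of bounded nonincreasing functions $q_t:(0,1)\to[0,\infty)$, identified up to null sets. Define the cost of a winning probability, and the revenue, by

$$C_{q_t}(x(u))=\int_u^1q_t(u')\rho(u')\,du',\qquad R(q)=\sum_t\int_0^1C_{q_t}(x(u))\,du=\sum_t\int_0^1u\,q_t(u)\rho(u)\,du .$$

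Every flow in $K^=$ can be realized by giving each bidder a state-dependent random rank that is uniform over the population (Lemma 7). The *rank policy* for this flow and $q$ recommends to rank $u$ the score

$$q_t(u)\ \ \text{(second-price)},\qquad \frac{C_{q_t}(x(u))}{x(u)}\ \ \text{(first-price)},\qquad C_{q_t}(x(u))\ \ \text{(all-pay)}.\tag{4}$$

To obtain the optimal curve, fix $\kappa>0$ and any flow $(m^\kappa,w^\kappa)$ attaining $W(\kappa)$. Starting from $J_{T+1}=0$, compute backwards

$$\begin{aligned}\eta_t&=\theta+(P^1_t-P^0_t)J_{t+1},\\ q^\kappa_t(u)&=\inf\{y\ge0:\ m^\kappa_t(\{\eta_t>y\})\le\kappa u\},\\ J_t&=P^0_tJ_{t+1}+\int_0^1(\eta_t-q^\kappa_t(u))_+\,\rho(u)\,du .\end{aligned}\tag{5}$$

Here $\eta_t(s)$ is the value of a win, including its effect on later rounds.

**Theorem 2.** *The curve $q^\kappa$ does not depend on the chosen maximizer. The function $W$ is continuously differentiable on $(0,\infty)$, with $W'(\kappa)=R(q^\kappa)$, and*

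$$E(r)=\int_0^1(r-W'(\kappa))_+\,d\kappa+\int_1^\infty(W'(\kappa)-r)_+\,d\kappa.\tag{6}$$

*Take any flow in $K^=$, any classical rule, and the rank policy for the curve $q_t^\kappa(u)+\delta(1-u)$. As $\delta\downarrow0$, its revenue tends to $W'(\kappa)$ and the gap in (3) tends to zero.*

Write $\mathrm{Rev}^\star=W'(1)$. By (6), $E$ vanishes only at $\mathrm{Rev}^\star$. Any exact equilibrium thus has sales $W(1)$ and revenue $\mathrm{Rev}^\star$, which is ordinary revenue equivalence. The cheapest way to raise revenue is to price impressions as if they were scarcer ($\kappa<1$). The cheapest way to lower it is to price them as if they were more plentiful ($\kappa>1$).

**Corollary 3.** *Let $F:\mathbb R_+^3\to\mathbb R$ be continuous and let $\lambda_1,\lambda_2>0$. Under each classical rule,*

$$\inf_\pi\{-\lambda_1F+\lambda_2\mathrm{Expl}\}=\inf_{(m,w)\in K^=,\ r\ge0}\big\{-\lambda_1F(\mathrm{Clicks},\mathrm{Sales},r)+\lambda_2\,[W(1)-\mathrm{Sales}+E(r)]\big\}.$$

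*No standard rule gives a smaller value. If $F$ is concave, the right side is a convex program in $O(S(T+1))$ variables. If $F$ is linear with weight $\gamma$ on revenue, and $\kappa=1-\gamma\lambda_1/\lambda_2$ is positive, then $r=W'(\kappa)$ is optimal.*

For linear welfare, $\gamma\lambda_1/\lambda_2$ is thus the fraction of supply that the recommended prices treat as missing.

**Remark 1.** The $2^S$ constraints in a round can be checked by sorting the ratios $w_t(s)/m_t(s)$. Suppose $A$ violates its constraint, and let $\ell=g_\kappa'(m_t(A))$. The set $A'=\{w_t>\ell m_t\}$ maximizes $w_t(\cdot)-\ell m_t(\cdot)$, while $a=m_t(A)$ maximizes $g_\kappa(a)-\ell a$. Hence $A'$ also violates its constraint.

## 3 Case study: ad auctions with exogenous states

### 3.1 Recommendations in closed form

With exogenous states, $m_t$ is fixed and $\eta_t=\theta$. Let $\Theta_t(a)=\inf\{y\ge0:m_t(\{\theta>y\})\le a\}$ be the upper quantile function of values, which is zero for $a\ge1$. Then (5) becomes

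$$q_t^\kappa(u)=\Theta_t(\kappa u).\tag{7}$$

Ranking bidders by value gives sales $W(1)$. In the second-price auction, the recommendation is then that **the advertiser at quantile $u$ submit the truthful score of the advertiser at quantile $\kappa u$**. This family of recommendations does not depend on $n$.

**Theorem 4.** *Suppose the states are exogenous. Under any standard rule, every policy satisfies*

$$\Big(\sqrt{\mathrm{Rev}(\pi)}-\sqrt{\mathrm{Rev}^\star}\Big)^2+\big(W(1)-\mathrm{Sales}(\pi)\big)\ \le\ \mathrm{Expl}(\pi).\tag{8}$$

*The inequality is sharp in two senses.*

1. *If $n=2$, then $E(r)=(\sqrt r-\sqrt{\mathrm{Rev}^\star})^2$ for every value distribution and every $r\le\mathrm{Rev}^\star$.*
2. *For every $n\ge2$ and every positive $\alpha\ne1$, there is a sequence of instances and revenues $r$ with $r/\mathrm{Rev}^\star\to\alpha$ and $E(r)/(\sqrt r-\sqrt{\mathrm{Rev}^\star})^2\to1$.*

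**Remark 2.** Exogeneity is needed. Let $n=2$, and let every bidder start active, with $\theta=1$, and have $\theta=0$ forever after her first win. For $\kappa\ge1$, the active mass of a flow in $K(\kappa)$ satisfies $a_{t+1}\ge a_t^2/(2\kappa)$, with equality when active bidders are ranked first. Hence $W(\kappa)=1-(2\kappa)^{-N}$ with $N=2^{T+1}-1$. This gives $\mathrm{Rev}^\star=N2^{-N}$ and $E(0)=\mathrm{Rev}^\star/N$, whereas (8) would require exploitability $\mathrm{Rev}^\star$ to eliminate revenue.

Guo et al. use a finite menu of bids. Fine menus approximate the frontier as follows.

**Proposition 5.** *Consider one second-price round. Let the menu consist of the multiples of $\delta$ in $[0,(\theta_{\max}+S\delta)/\mathrm{ctr}_{\min}]$, and let $\mathrm{Expl}_\delta$ count only deviations within the menu.*

1. *Every menu policy satisfies (3) with $\mathrm{Expl}_\delta+\delta$ on the left.*
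2. *For every $\kappa>0$, some menu policy has sales $W(1)$, revenue within $S\delta/n$ of $W'(\kappa)$, and $\mathrm{Expl}_\delta\le E(W'(\kappa))+S\delta/n$.*

### 3.2 The instance of Guo et al.

Their experiment has $n=5$, $v=2$ and CTRs in $\{0.2,0.4,0.6\}$. For illustration, take one round and equally likely CTRs. Then $W(\kappa)=0.4\,[g_\kappa(\tfrac13)+g_\kappa(\tfrac23)+g_\kappa(1)]$.

The table lists second-price bids from (7), with probabilities in parentheses. Equal scores are separated in favor of the higher CTR by arbitrarily small increments.

| $\kappa$ | CTR 0.2 | CTR 0.4 | CTR 0.6 | Revenue | Exploitability |
|---|---|---|---|---|---|
| 2/3 | 4 | 3 (½), 2 (½) | 2 | 0.2250 | 0.0042 |
| 1 | 2 | 2 | 2 | 0.1995 | 0 |
| 4/3 | 2 (¼), 0 (¾) | 2 (½), 1 (½) | 2 (¾), 4/3 (¼) | 0.1731 | 0.0044 |
| 2 | 0 | 1 (½), 0 (½) | 2 (½), 4/3 (½) | 0.1238 | 0.0367 |

Exploitability below $0.005$ moves revenue by about 13% in either direction, with no loss of clicks or sales.

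For the welfare weights in their experiment, revenue almost cancels. With their regularizer $\epsilon=10^{-5}$ and $\mathrm{Sales}=2\,\mathrm{Clicks}$, their welfare function is

$$\tfrac13\ln(\mathrm{Clicks}+\epsilon)+\tfrac13\ln\big(\mathrm{Clicks}\,(2+\epsilon\,\mathrm{Rev})+\epsilon^2\big).$$

Truthful bidding maximizes clicks, and bids of at most 5 give $\mathrm{Rev}\le0.6$ in one round. For any CTR distribution, truthful bidding therefore has zero exploitability and is within $10^{-6}$ of the best welfare. For these weights, any larger one-round trade-off is caused by their menu $\{0,1.25,2.5,3.75,5\}$, which omits the bid 2.

## 4 Conclusions

In single-slot mean-field auctions, revenue equivalence extends from the equilibrium to the whole welfare–exploitability frontier. The cost of moving revenue is determined by one concave function, the efficient surplus as supply varies. The proofs use that states respond to wins and losses but not to payments, so hard budgets are not covered. Coarse bid menus and correlated recommendations also remain open.

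# Appendix

## A From policies to price curves

Put $H=(T+1)\theta_{\max}$, and let $\mathcal Q$ be the convex cone of price curves. The slope of $C_{q_t}$ at $x(u)$ is $q_t(u)$ for almost every $u$. The functions $C_{q_t}$ are therefore exactly the convex, nondecreasing, Lipschitz functions on $[0,1]$ that vanish at zero.

Consider a bidder who, in round $t$, may buy any winning probability $\xi$ at cost $C_{q_t}(\xi)$. Set

$$\psi_{q_t}(\eta)=\max_{\xi\in[0,1]}\{\eta\xi-C_{q_t}(\xi)\}=\int_0^1(\eta-q_t(u))_+\,\rho(u)\,du .$$

Her optimal payoff is $B(q)=\mu_0\cdot J_0$, where $J_{T+1}=0$ and

$$\eta_t=\theta+(P_t^1-P_t^0)J_{t+1},\qquad J_t=P_t^0J_{t+1}+\psi_{q_t}(\eta_t).\tag{9}$$

Since $0\le J_t\le(T+1-t)\theta_{\max}$, we have $\eta_t\le H$. Markov choices $\xi_t(s)$ correspond to flows through $w_t=\xi_tm_t$, so also

$$B(q)=\max_{\text{flows}}\Big\{\mathrm{Sales}(w)-\sum_{t,s}m_t(s)\,C_{q_t}\Big(\frac{w_t(s)}{m_t(s)}\Big)\Big\},\tag{10}$$

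where terms with $m_t(s)=0$ are zero. Hence $B$ is nonnegative and nonincreasing in $q$. Both $B$ and $R$ are continuous in the $L^1$ norm.

### A.1 Every policy yields a price curve

**Lemma 6.** *Under any standard rule, the flow of a policy $\pi$ lies in $K^=$. Moreover, some $q\in\mathcal Q$ has $B(q)=B(\pi)$ and $R(q)\le\mathrm{Rev}(\pi)$.*

*Proof.* Fix a round $t$. Write each bidder's score as $z(U)$, where $z(\cdot)$ is nonincreasing, $U$ is uniform, and $U$ is independent of the state given the score. Awarding the slot to the smallest $U$ reproduces uniform tie-breaking. Since $x$ is decreasing,

$$w_t(A)=\mathbb E[x(U)\mathbf 1_{s\in A}]\le\int_0^{m_t(A)}x(u)\,du=g_1(m_t(A)),$$

with equality for $A=\mathcal S$. This proves the first claim.

Let $\psi^\pi_t(\eta)$ be the supremum, over all scores and abstention, of $\eta\cdot(\text{winning probability})-(\text{expected payment})$. It is nonnegative and vanishes for $\eta\le0$. Let $p(u)$ be the expected payment of rank $u$. We claim that

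$$\psi_t^\pi(\eta)\ge\eta\,x(u)-p(u)\qquad\text{for all }u\text{ and }\eta.\tag{11}$$

The point to check is that a deviator cannot choose her rank within a tie. Let $z=z(u)$, let $Y$ be the best rival score, and put $\xi_-=\Pr(Y<z)$ and $\xi_+=\Pr(Y\le z)$. A bidder with score $z$ whose ties are resolved so that she wins with probability $\xi\in[\xi_-,\xi_+]$ pays

$$\ell(\xi)=\mathbb E\,\tau^0(z,Y)+\mathbb E\big[(\tau^1-\tau^0)(z,Y)\mathbf 1_{Y<z}\big]+(\xi-\xi_-)(\tau^1-\tau^0)(z,z).$$

In particular $x(u)\in[\xi_-,\xi_+]$ and $p(u)=\ell(x(u))$.

By continuity and bounded convergence, scores decreasing to $z$ approach the probability–payment pair $(\xi_+,\ell(\xi_+))$. If $z>0$, scores increasing to $z$ approach $(\xi_-,\ell(\xi_-))$. If $z=0$, then $\xi_-=0$ and abstention costs $0\le\ell(0)$. So $\psi_t^\pi(\eta)\ge\eta\xi-\ell(\xi)$ at both endpoints. As $\ell$ is affine, (11) follows.

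Now define

$$C(\xi)=\max_{0\le\eta\le H}\{\eta\xi-\psi_t^\pi(\eta)\}.$$

This function is convex, nondecreasing and $H$-Lipschitz, and $C(0)=0$. Thus $C=C_{q_t}$ for some $q_t$. By (11), $C(x(u))\le p(u)$. Integrating and summing over rounds gives $R(q)\le\mathrm{Rev}(\pi)$.

The definition of $C$ gives $\psi_{q_t}\le\psi^\pi_t$ on $[0,H]$. It also shows that any action with winning probability $\xi$ costs at least $C(\xi)$, so $\psi_{q_t}\ge\psi_t^\pi$. Both functions vanish for $\eta\le0$, so they agree on $(-\infty,H]$. The deviator's Bellman recursion is (9) with $\psi^\pi_t$ in place of $\psi_{q_t}$. Since $\eta_t\le H$, backward induction shows that the two recursions coincide. ∎

### A.2 Any flow can be combined with any price curve

We use the following theorem of Edmonds (1970). Let $f$ be submodular on the subsets of $\mathcal S$, with $f(\emptyset)=0$. Suppose $w(A)\le f(A)$ for all $A$ and $w(\mathcal S)=f(\mathcal S)$. Then $w$ is a convex combination of the vectors

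$$w^\sigma(\sigma_j)=f(\{\sigma_1,\dots,\sigma_j\})-f(\{\sigma_1,\dots,\sigma_{j-1}\}),$$

where $\sigma$ ranges over the orderings of $\mathcal S$.

**Lemma 7.** *Let $(m,w)\in K^=$, and let $q\in\mathcal Q$ have every $q_t$ strictly decreasing. Under each classical rule, there is a rank policy $\pi$ with flow $(m,w)$, $\mathrm{Rev}(\pi)=R(q)$ and $B(\pi)=B(q)$.*

*Proof.* Since $g_1$ is concave, $f(A)=g_1(m_t(A))$ is submodular. Write $w_t=\sum_\sigma\nu_\sigma w^\sigma$ with probability weights $\nu$.

Each bidder privately draws $\sigma\sim\nu$. She divides $(0,1)$ into consecutive intervals of lengths $m_t(\sigma_1),m_t(\sigma_2),\dots$, and draws her rank $U$ uniformly from the interval of her own state. States of mass zero receive any rank. If the state has law $m_t$, then for each $\sigma$ the rank is uniform and $\mathbb E[x(U)\mathbf 1_{\text{state}=s}\mid\sigma]=w^\sigma(s)$. Averaging over $\sigma$ keeps the rank uniform and gives $w_t(s)$.

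Let $\beta(u)$ be the score in (4). The function $C_{q_t}$ is strictly convex and strictly increasing, with $C_{q_t}(0)=0$. Hence $\beta$ is bounded and strictly decreasing under all three rules, and ties have probability zero. Rank $u$ wins with probability $x(u)$ and pays $C_{q_t}(x(u))$. By induction on $t$ the flow is $(m,w)$, and the revenue is $R(q)$.

Consider any score $z$, and let $u$ be the measure of $\{\beta>z\}$. This score wins with probability $x(u)$. Under the second-price rule it costs exactly $C_{q_t}(x(u))$. Under the other two rules, if $u<1$ then $z\ge\beta(u+)$, so by continuity of $C_{q_t}$ it costs at least $C_{q_t}(x(u))$. If $u=1$ it costs at least $0=C_{q_t}(0)$. The recommended scores realize every pair $(\xi,C_{q_t}(\xi))$ with $0<\xi<1$. Therefore $\psi_t^\pi=\psi_{q_t}$, and $B(\pi)=B(q)$. ∎

### A.3 Duality between prices and supply

**Lemma 8.** *For every $\kappa\ge0$, $\ \min_{q\in\mathcal Q}\{B(q)+\kappa R(q)\}=W(\kappa)$.*

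*Proof. Lower bound.* Take $q\in\mathcal Q$ and $(m,w)\in K(\kappa)$. By (9) and the flow equation,

$$m_t\cdot J_t-m_{t+1}\cdot J_{t+1}=m_t\cdot\psi_{q_t}(\eta_t)-w_t\cdot(\eta_t-\theta).$$

Put $M_t(y)=m_t(\{\eta_t>y\})$, so that $\sum_sm_t(s)(\eta_t(s)-p)_+=\int_p^\infty M_t(y)\,dy$. Summing over $t$ gives

$$B(q)+\kappa R(q)-\mathrm{Sales}(w)=\sum_t\left\{\int_0^1\Big[\kappa u\,q_t(u)+\int_{q_t(u)}^\infty M_t(y)\,dy\Big]\rho(u)\,du-w_t\cdot\eta_t\right\}.\tag{12}$$

For every $p\ge0$,

$$\kappa u\,p+\int_p^\infty M_t(y)\,dy\ \ge\ \int_0^\infty\min\{M_t(y),\kappa u\}\,dy.\tag{13}$$

The outer integral in (12) is therefore at least

$$\int_0^\infty g_\kappa(M_t(y))\,dy\ \ge\ \int_0^\infty w_t(\{\eta_t>y\})\,dy\ \ge\ w_t\cdot\eta_t .$$

Every summand of (12) is nonnegative, so $B(q)+\kappa R(q)\ge W(\kappa)$.

*Upper bound.* We use the minimax theorem of Fan (1953) in the following form. Let $X$ be a compact convex subset of Euclidean space and $Y$ a convex set. If $\Phi:X\times Y\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\inf_Y\max_X\Phi=\max_X\inf_Y\Phi$.

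Let $X$ be the set of all flows and $Y=\mathcal Q$. Let $\Phi$ be the expression in braces in (10) plus $\kappa R(q)$. It is affine in $q$. It is continuous and concave in the flow, because $mC(w/m)$ is the perspective of a continuous convex function on $[0,1]$. Hence

$$\inf_q\{B(q)+\kappa R(q)\}=\max_{\text{flows}}\ \inf_q\Phi .$$

For a flow in $K(\kappa)$, the choice $q=0$ gives $\inf_q\Phi\le W(\kappa)$.

For any other flow there are $t$ and $A$ with $w_t(A)>g_\kappa(a)$, where $a=m_t(A)$. Let $u_0=\min\{1,a/\kappa\}$, with $u_0=1$ if $\kappa=0$. Take $q_t=N\mathbf 1_{(0,u_0)}$, and zero prices in the other rounds. Then

$$C_{q_t}(\xi)=N(\xi-x(u_0))_+,\qquad \kappa R(q)=N\big(g_\kappa(a)-a\,x(u_0)\big).$$

The cost term in (10) is at least $N(w_t(A)-a\,x(u_0))$. Therefore

$$\Phi\le\mathrm{Sales}(w)-N\big(w_t(A)-g_\kappa(a)\big),$$

which tends to $-\infty$ as $N\to\infty$. This proves the upper bound.

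*Attainment.* Replacing $q_t$ by $\min\{q_t,H\}$ leaves (9) unchanged and does not increase $R$. The curves bounded by $H$ form a compact set in $L^1$, by Helly's selection theorem. ∎

**Lemma 9.** *For $\kappa>0$, the unique minimizer in Lemma 8 is the curve $q^\kappa$ of (5), whichever maximizer is used there. Moreover, $W$ is continuously differentiable on $(0,\infty)$ and $W'(\kappa)=R(q^\kappa)$.*

*Proof.* Apply (12) to any minimizer $q$ and any maximizer $(m^\kappa,w^\kappa)$. The left side is zero. Since $\rho>0$ on $(0,1)$, (13) must be an equality at $p=q_t(u)$ for every $t$ and almost every $u$.

The nonincreasing step function $M_t$ takes finitely many values. When $\kappa u$ is not one of them, equality in (13) holds only at $p=\inf\{y\ge0:M_t(y)\le\kappa u\}$. Since $\eta_t$ depends only on $q_{t+1},\dots,q_T$, backward induction gives $q=q^\kappa$.

For any $\kappa'\ge0$, Lemma 8 gives

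$$W(\kappa')\le B(q^\kappa)+\kappa'R(q^\kappa)=W(\kappa)+(\kappa'-\kappa)R(q^\kappa).$$

So $R(q^\kappa)$ is a supergradient of $W$ at $\kappa$.

Let $\kappa_j\to\kappa>0$. The curves $q^{\kappa_j}$ are bounded by $H$, and by continuity each of their $L^1$ limit points minimizes $B+\kappa R$. Compactness and uniqueness give $q^{\kappa_j}\to q^\kappa$. A concave function with a continuous selection of supergradients is continuously differentiable. ∎

## B Technical proofs

### B.1 Proof of Theorem 1

*Part 1.* Take $q$ from Lemma 6. By Lemma 8, for every $\kappa\ge0$,

$$B(\pi)=B(q)\ge W(\kappa)-\kappa R(q)\ge W(\kappa)-\kappa\,\mathrm{Rev}(\pi).$$

Substitute this in (1) and take the supremum over $\kappa$.

*Part 2.* We first find $q\in\mathcal Q$ and $\kappa\ge0$ with

$$R(q)=r,\qquad B(q)=W(\kappa)-\kappa r.\tag{14}$$

The derivative $W'$ is continuous and nonincreasing. It tends to zero at infinity because $W$ is bounded and nondecreasing. If $r<W'(0+)$, choose $\kappa>0$ with $W'(\kappa)=r$ and take $q=q^\kappa$.

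If $r\ge W'(0+)$, let $q^0$ be a limit point of $q^\kappa$ as $\kappa\downarrow0$. Then $R(q^0)=W'(0+)$. Also $B(q^0)=0$, because $0\le B(q^\kappa)\le W(\kappa)\to0$. Add a nonnegative constant to $q^0$ so that its revenue becomes $r$. By monotonicity $B$ remains zero, and (14) holds with $\kappa=0$.

Next let $\bar q_t(u)$ be the multiple of $1-u$, the same in all rounds, for which $R(\bar q)=r$. For $\delta\in(0,1)$, the curve $(1-\delta)q+\delta\bar q$ is strictly decreasing and has revenue $r$. Lemma 7 turns it into a policy with flow $(m,w)$ and revenue $r$. As $\delta\downarrow0$, its exploitability tends to

$$W(\kappa)+(1-\kappa)r-\mathrm{Sales}(w)\ \le\ W(1)-\mathrm{Sales}(w)+E(r).$$

Part 1 gives the reverse inequality. ∎

### B.2 Proof of Theorem 2

Lemma 9 gives the claims about $q^\kappa$ and $W'$. By (2),

$$E(r)=\sup_{\kappa\ge0}\int_1^\kappa(W'(k)-r)\,dk .$$

Since $W'$ is nonincreasing, this equals the first integral in (6) when $r\ge W'(1)$, and the second when $r\le W'(1)$. In each case the other integral vanishes.

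By Lemma 7 and continuity, the stated rank policies have revenue tending to $r=W'(\kappa)$. Their exploitability tends to $W(\kappa)+(1-\kappa)r-\mathrm{Sales}(w)$. For this $r$, the supremum in (2) is attained at $\kappa$. As $E$ is continuous, the gap in (3) tends to zero. ∎

### B.3 Proof of Corollary 3

Part 1 of Theorem 1 shows that the right side is a lower bound under every standard rule. Part 2 gives equality for the classical rules, with $r=0$ covered by continuity of $F$ and $E$. Convexity follows because $K^=$ and $E$ are convex, and clicks and sales are linear in $w$.

For linear $F$, the terms involving $r$ are $\lambda_2[E(r)-(1-\kappa)r]$. By (2), this is at least $\lambda_2[W(\kappa)-W(1)]$, with equality at $r=W'(\kappa)$. ∎

### B.4 Proof of Theorem 4

Extend $\rho$ by zero beyond $1$, so that it is nonincreasing on $(0,\infty)$. By (7) and the substitution $a=\kappa u$,

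$$\kappa^2W'(\kappa)=\sum_t\int_0^1a\,\Theta_t(a)\,\rho(a/\kappa)\,da.\tag{15}$$

The right side is nondecreasing in $\kappa$. Thus $W'(\kappa)\ge\mathrm{Rev}^\star/\kappa^2$ for $\kappa\ge1$, and $W'(\kappa)\le\mathrm{Rev}^\star/\kappa^2$ for $\kappa\le1$. Integrating from $1$ gives $W(\kappa)-W(1)\ge\mathrm{Rev}^\star(1-1/\kappa)$ in both cases. Consequently

$$E(r)\ \ge\ \sup_{\kappa>0}\Big\{\mathrm{Rev}^\star+r-\frac{\mathrm{Rev}^\star}{\kappa}-\kappa r\Big\}=\big(\sqrt r-\sqrt{\mathrm{Rev}^\star}\big)^2,\tag{16}$$

and (3) gives (8).

If $n=2$, then (15) is constant for $\kappa\ge1$. For $r\le\mathrm{Rev}^\star$, the suprema in both (2) and (16) may be restricted to $\kappa\ge1$. So (16) is an equality.

For general $n$, take one round, with $\theta=1$ with probability $a$ and $\theta=0$ otherwise. As $a\downarrow0$,

$$W'(k)=\int_0^{a/k}u\rho(u)\,du=\frac{(n-1)a^2}{2k^2}\,(1+O(a)),$$

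uniformly for $k$ in compact subsets of $(0,\infty)$. Let $\kappa=\alpha^{-1/2}$ and $r=W'(\kappa)$. Then $r/\mathrm{Rev}^\star\to\alpha$, and

$$\frac{E(r)}{\mathrm{Rev}^\star}\ \to\ \int_1^\kappa(k^{-2}-\kappa^{-2})\,dk=(1-1/\kappa)^2=(1-\sqrt\alpha)^2 .$$

This is also the limit of $(\sqrt r-\sqrt{\mathrm{Rev}^\star})^2/\mathrm{Rev}^\star$, and it is nonzero. ∎

### B.5 Proof of Proposition 5

Truthful bidding is a best response in one second-price round. Rounding $v(s)$ up to the menu raises the score by less than $\delta$, and so loses at most $\delta$. Hence $\mathrm{Expl}_\delta\le\mathrm{Expl}\le\mathrm{Expl}_\delta+\delta$, which proves part 1.

For part 2, number the states $j=0,\dots,S-1$ in nondecreasing order of $\theta$. Assign uniform ranks so that larger $j$ receives smaller $u$. To a bidder in state $j$ with rank $u$, recommend her least available score that is at least $\Theta_0(\kappa u)+j\delta$.

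Her available scores are spaced at most $\delta$ apart, so this score is below $\Theta_0(\kappa u)+(j+1)\delta$, and the corresponding bid is in the menu. A larger index always beats a smaller one. Sales are therefore $W(1)$.

Every score exceeds $q_0^\kappa(u)$ by an amount in $[0,S\delta)$. Revenue is $1/n$ times the expected second-highest score, so it lies between $W'(\kappa)$ and $W'(\kappa)+S\delta/n$. Raising rival scores cannot increase the best-response payoff $\mathbb E(\theta-Y)_+$, so $B(\pi)\le B(q^\kappa)$. By (1),

$$\mathrm{Expl}_\delta\le B(q^\kappa)-W(1)+W'(\kappa)+S\delta/n=E(W'(\kappa))+S\delta/n .\qquad∎$$
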